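# Beyond the Candidate's Rank: Scaling Limits for the Reassignment Chain of Optimal Transport Ranks in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate conformal prediction ranks a candidate by matching it, together with $n$ calibration scores, to $n+1$ reference points. Changing the candidate moves other ranks along a chain of reassignments. We prove that this chain has a scaling limit in every dimension, for every density on a bounded convex domain with a regular population transport map. In dimensions two and three, the observations whose ranks change converge in law to the trace of a random curve of zero volume. Its law is determined by the linearized Monge–Ampère operator and does not depend on the reference grid. For uniform data in a cube, it is the scaling limit of a path in the uniform spanning tree of the cubic lattice. From dimension four on, these observations become dense in the support. The proof rests on a convergence theorem for spanning-tree paths that allows variable coefficients and a reflecting boundary, and needs no pointwise bound on the conductances. We also show that the joint laws of the two rank vectors identify the distribution up to location and scale, although each vector is distribution-free.

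## 1 Introduction

When one observation is replaced by another, which of the remaining observations change rank? On the line, they are the ones lying between the old and the new value. For vectors, ranks are defined by an optimal assignment to reference points (Chernozhukov et al., 2017; Hallin et al., 2021). This is a global optimization, and the answer cannot be read from its definition.

The question is built into the conformal construction of Ndiaye (2025). Given calibration scores $Z_1,\dots,Z_n\in\mathbb R^d$ and distinct reference points $m_1,\dots,m_{n+1}$, a candidate $z$ is ranked through the permutation

$$\sigma_z\in\operatorname*{argmin}_{\sigma}\Big\{\sum_{i=1}^n|Z_i-m_{\sigma(i)}|^2+|z-m_{\sigma(n+1)}|^2\Big\}.\tag{1}$$

That paper obtains all these permutations from one of them by shifting observations along shortest paths. We study the shape of these paths.

**The Other $n$ Ranks.** Let $Z_1,\dots,Z_n,Z,Z'$ be independent with a common absolutely continuous law $\mu$. By exchangeability, $\sigma_Z$ and $\sigma_{Z'}$ are both uniform permutations. Exchangeability does not say where they differ. Put

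$$\mathcal S_n=\{Z,Z'\}\cup\{Z_i:\sigma_Z(i)\ne\sigma_{Z'}(i),\ i\le n\}.\tag{2}$$

> *Does $\mathcal S_n$ have a limiting shape, and what does this shape depend on?*

### 1.1 Where Spanning Trees Enter Conformal Prediction

The candidates that receive a given label form a polyhedral cell. Each calibration score lies on the wall between two cells, so it can be read as an edge between two labels. These $n$ edges form a spanning tree, and the scores in (2) form a path in it. Given the cells, the tree is a weighted uniform spanning tree. The reassignment chain is therefore a loop-erased random walk.

This does not yet give a limit. Loop erasure is not a continuous operation on paths, so convergence of the walk is not enough. The cells can be thin, their conductances have no uniform bounds, and the limiting diffusion has variable coefficients. In dimension three, complex analysis is also unavailable.

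We follow the path through the obstacle that it presents to other walks. Such obstacles form a compact family, and a symmetry of determinants forces all their subsequential limits to have the same law.

### 1.2 Contributions Overview

- *A Scaling Limit in Every Dimension.* The set $\mathcal S_n$ converges in law. The limit is the trace of a curve of zero volume for $d=2,3$, and the whole support for $d\ge4$ (Theorem 2). To our knowledge, this is the first scaling limit for the response of a three-dimensional optimal matching to one resampled point.

- *Convergence of Spanning-Tree Paths from Green Functions.* For networks that approximate a uniformly elliptic diffusion in dimension two or three, $L^2$ convergence of the Green function gives convergence of spanning-tree paths (Theorem 5).

- *Two Rank Vectors Are Not Distribution-Free.* For $d\ge2$, the laws of $(\sigma_Z,\sigma_{Z'})$ determine $\mu$ up to location and scale (Proposition 4).

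### 1.3 Related Work

**Trees and dual variables in assignment problems.** The tree formed by optimal assignments with one omitted label is the linkage tree of Sturmfels and Zelevinsky (1993). Caracciolo, Sicuro and Sportiello (2026) study spanning trees of the assignment problem and state conjectures on their planar continuum limit. Caracciolo et al. (2021) found numerical evidence of loop-erased behaviour in planar random dimer models. Mordant (2026) computes the exact density of shortest-path dual variables for independent costs, and Proposition 1 is a geometric form of that computation. Xu (2026) shows that the cell masses have a Dirichlet law.

**Limits of loop-erased walks.** The planar limit is due to Lawler, Schramm and Werner (2004), and its universality on planar graphs to Yadin and Yehudayoff (2011). Kozma (2007) constructed the limit on $\mathbb Z^3$. Sapozhnikov and Shiraishi (2018) showed that adding a Brownian loop soup to it restores a Brownian trace. The closest result to Theorem 5 is the preprint arXiv:2612.24071, which proves universality for a class of three-dimensional graphs whose walk is approximately Brownian. Our walk is recurrent, and its limit is a general reflecting diffusion. We use none of these convergence theorems.

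**Borrowed methods.** One can identify a loop erasure by testing it against several independent walks, represented by a single set and a single loop soup. This idea is not ours: we recall it from recent work on loop-catchers, and Lemma 9 is an algebraic form of it. Lemma 10 uses the exchangeability argument of Lyons, Peres and Schramm (2003). Lemma 7 adapts Dal Maso and Garroni (1994). Proposition 3 uses finite-volume estimates (Eymard et al., 2000) and a stability argument for transport maps (Manole et al., 2024).

## 2 From Sorting to Reassignment Chains

### 2.1 The Univariate Case

On the line, the cells are the gaps between order statistics. Each observation separates two consecutive gaps, so the tree is a path. Moving the candidate shifts every intermediate rank by one. If $\mu$ has a positive density on an interval, $\mathcal S_n$ converges to the segment between $Z$ and $Z'$. The joint law of $\sigma_Z$ and $\sigma_{Z'}$ does not depend on $\mu$.

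### 2.2 The Exact Law of the Chain

We use the notation of Ndiaye (2025). Let $\pi_j$ be the optimal assignment of the calibration scores to the labels other than $j$, and let $\ell_j$ be its cost. Put $\phi_j=(|m_j|^2+\ell_j)/2$ and

$$\Phi(z)=\max_j\{z\cdot m_j-\phi_j\},\qquad V_j=\{z:z\cdot m_j-\phi_j=\Phi(z)\}.$$

A candidate in the interior of $V_j$ receives the label $k(z)=j$ and the rank $T(z)=m_j$. The calibration scores then follow $\pi_j$.

If $\mu$ has density $f$, give each wall the conductance

$$c_{jk}=\frac1{|m_j-m_k|}\int_{V_j\cap V_k}f\,d\mathcal H^{d-1}.\tag{3}$$

The *weighted uniform spanning tree* selects a spanning tree with probability proportional to the product of its conductances.

**Proposition 1 (Exact Law of the Reassignment Tree).** *Almost surely, each $Z_i$ belongs to exactly two cells, and these $n$ pairs form a spanning tree on the labels. The assignments $\pi_j$ and $\pi_k$ differ exactly on the tree path from $j$ to $k$. Given the offsets $\phi$ up to an additive constant, the tree is the weighted uniform spanning tree with conductances (3).*

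In particular, every cell has nonempty interior. All proofs are in the appendix.

## 3 The Scaling Limit of the Reassignment Chain

### 3.1 A Dichotomy at Dimension Four

**Assumption A.** The set $D\subset\mathbb R^d$, $d\ge2$, is bounded, open and convex. The law $\mu$ is carried by $D$, and $f$ is continuous and positive on $\overline D$. The Brenier map $T^\star=\nabla\Psi$ from $\mu$ to the reference law $\nu$ has $\Psi\in C^2(\overline D)$, with positive definite Hessian on $\overline D$. The reference points are deterministic, distinct and contained in $T^\star(\overline D)$. Their empirical law satisfies $W_2(\nu_{n+1},\nu)\to0$. If $d\le3$, we require $W_2^2(\nu_{n+1},\nu)=O(n^{-\theta})$ for some $\theta>1/2$.

The condition on $\Psi$ holds when $\mu=\nu$. It also holds for positive Hölder densities on smooth uniformly convex domains (Caffarelli, 1996). Barycenters of equal-mass reference cells of diameter $O(n^{-1/d})$ meet the rate condition.

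The relevant energy is that of the linearized Monge–Ampère operator:

$$\mathcal E(u,v)=\int_D\nabla u\cdot A\nabla v\,d\mu,\qquad A=(\nabla^2\Psi)^{-1},\qquad u,v\in H^1(D).\tag{4}$$

Compact sets are compared in the Hausdorff metric.

**Theorem 2 (Scaling Limit of the Changed Ranks).** *Under Assumption A, $(Z,Z',\mathcal S_n)$ converges in law to a triple $(Z,Z',\mathcal S)$ whose law depends only on $(\mathcal E,\mu)$.*

1. *If $d\in\{2,3\}$, then $\mathcal S$ is the trace of a continuous curve from $Z$ to $Z'$. It contains any given point with probability zero, and so has zero volume.*
2. *If $d\ge4$, then $\mathcal S=\overline D$.*
3. *If $\mu=\nu$ is uniform on $(0,1)^d$, then $\mathcal S$ is also the limit in law of the path between two independent uniform vertices in the uniform spanning tree of the grid $L^{-1}\{1,\dots,L\}^d$, as $L\to\infty$.*

Thus, up to dimension three, replacing one observation is likely to leave every rank in a given small ball unchanged, however large the sample. From dimension four on, some rank in that ball changes with probability tending to one.

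**Remark (Scope).** We do not prove that the limiting curve is simple, and we do not determine the growth exponent of $|\mathcal S_n|$. The spherical-uniform reference has an unbounded density at the origin. It is covered by Proposition 1 but not by Assumption A.

### 3.2 The Cells as an Electrical Network

A *network on $D$* consists of a finite partition into cells of positive $\mu$-mass $p_j$, marked points $x_j\in\overline D$, and symmetric conductances that form a connected graph. We draw vertex $j$ at $x_j$, and view functions on vertices as piecewise constant functions on $D$. Norms, inner products and kernels refer to $L^2(\mu)$. Put

$$\mathcal E_n(u,v)=\sum_{\{j,k\}}c_{jk}(u_j-u_k)(v_j-v_k),\qquad\mathcal E_n^1=\mathcal E_n+\langle\cdot,\cdot\rangle,$$

and write $\mathcal E_n(u)=\mathcal E_n(u,u)$. The Green operator $G_n$ sends $g\in L^2(\mu)$ to the function on vertices with $\mathcal E_n^1(G_ng,v)=\langle g,v\rangle$ for all $v$. Define $\mathcal E^1$ and $G$ from $\mathcal E$ in the same way. Let $E_l$ be conditional expectation under $\mu$ given the dyadic cubes of side $2^{-l}$.

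**Definition (Approximating Networks).** A sequence of networks *approximates* $(\mathcal E,\mu)$ if the distances from $x_j$ to the points of its cell and to its neighbours tend to zero uniformly, and the following hold.

- **(N1)** $\|u-\int u\,d\mu\|^2\le C\mathcal E_n(u)$, and $\|u-E_lu\|^2\le C2^{-l}\mathcal E_n(u)$ for all $l\ge0$.
- **(N2)** For $\chi\in C^1(\overline D)$, the functions $\chi_n(j)=\chi(x_j)$ have bounded energy. If $u_n\to u$ in $L^2$ with bounded energy, along any subsequence, then $u\in H^1$ and $\mathcal E_n(u_n,\chi_n)\to\mathcal E(u,\chi)$.
- **(N3)** If $d\le3$, then $G_n\to G$ in Hilbert–Schmidt norm.

For transport cells, all three conditions follow from a bound on the mean squared error $\varepsilon_n=\int|T-T^\star|^2d\mu$.

**Proposition 3 (From Rank Error to Network Approximation).** *Under Assumption A, take any deterministic sequence of offsets whose cells have positive mass, and mark $x_j=(T^\star)^{-1}(m_j)$. Suppose that $\varepsilon_n\to0$ and, if $d\le3$, that $\varepsilon_n=O(n^{-\theta'})$ for some $\theta'>1/2$. Then the networks (3) approximate $(\mathcal E,\mu)$. For the random offsets of Section 2.2, $\mathbb E\varepsilon_n$ satisfies these bounds.*

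### 3.3 What Two Rank Vectors Reveal

The matrix $A$ depends on $\mu$, and the chain can be read from the ranks alone. This has a consequence with no counterpart on the line.

**Proposition 4 (Identification from Ranks).** *Let $\mu$ and $\tilde\mu$ satisfy Assumption A with the same reference points. The pair $(\sigma_Z,\sigma_{Z'})$ has the same law under both for infinitely many $n$ if and only if $\tilde\mu$ is the image of $\mu$ under a map $z\mapsto\lambda z+z_0$ with $\lambda>0$.*

## 4 Spanning-Tree Paths on Approximating Networks

In this section, $D$ and $\mu$ are as in Assumption A. The matrix $A$ in (4) may be any continuous field of symmetric positive definite matrices on $\overline D$.

**Theorem 5 (Convergence of Spanning-Tree Paths).** *Suppose that a sequence of networks approximates $(\mathcal E,\mu)$. Let $\Gamma_n$ be the path in the weighted uniform spanning tree between independent vertices $a_n,b_n$ of law $p$. Then $(a_n,b_n,\Gamma_n)$ converges in law, and the limit depends only on $(\mathcal E,\mu)$. It has properties 1 and 2 of Theorem 2.*

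### 4.1 Walks and Obstacles

The walk $X$ jumps from $j$ to $k$ at rate $c_{jk}/p_j$. We write $P^n_t$ for its semigroup and $q^n_t$ for its kernel. The form $\mathcal E$ generates a reflecting diffusion $B$ on $\overline D$, with continuous paths, semigroup $P_t$ and continuous kernel $q_t$. For $t\le1$,

$$c\,t^{-d/2}e^{-C|x-y|^2/t}\le q_t(x,y)\le C\,t^{-d/2}e^{-c|x-y|^2/t}\tag{5}$$

(Gyrya and Saloff-Coste, 2011). In particular, $B$ moves by $R\sqrt t$ before time $t$ with probability at most $Ce^{-cR^2}$.

**Lemma 6 (Convergence of the Walk).** *Under (N1) and (N2), $G_n\to G$ in operator norm, and $q_t^n\to q_t$ in $L^2(\mu\otimes\mu)$ for each $t>0$. Started from a fixed bounded density, $X$ converges in law to $B$, uniformly on bounded time intervals.*

For a set $F$ of vertices, let $G_F$ be the Green operator with additional killing on $F$. Put $H_F=G_n-G_F$, $w_F=G_F1$ and $h_F=1-w_F$. Then $h_F$ is the probability of hitting $F$ before an exponential time of rate one, and

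$$\operatorname{Cap}F:=\int h_F\,d\mu=\mathcal E_n^1(h_F)=\min\{\mathcal E^1_n(u):u\ge1\text{ on }F\}.\tag{6}$$

By (N1), all the functions $w_F$ lie in one compact subset of $L^2$. A limit need not correspond to killing on a set, so we use the larger class

$$\mathcal W=\{w\in H^1:0\le w\le1,\ \mathcal E^1(1-w,\chi)\ge0\text{ for all }0\le\chi\in H^1\},$$

which is compact in $L^2$. For a bounded function $\kappa\ge0$, let $G_\kappa$ be the Green operator of $B$ killed at rate $1+\kappa$.

**Lemma 7 (Limiting Obstacles).** *There is a strongly continuous map $w\mapsto G[w]$ on $\mathcal W$, with $0\preceq G[w]\preceq G$, such that:*

1. *if $w_{F_n}\to w$, then $w\in\mathcal W$ and $G_{F_n}\to G[w]$ strongly;*
2. *$G[G_\kappa1]=G_\kappa$;*
3. *for $0<\epsilon<1$, the function $w^\epsilon=\epsilon+(1-\epsilon)w$ satisfies $G[w^\epsilon]\succeq G[w]$, and is a limit of functions $G_\kappa1$ with $\int\kappa\,d\mu\le1/\epsilon$.*

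We write $H[w]=G-G[w]$.

### 4.2 Exact Identities

Start $X$ from $p$ and stop it at an independent exponential time $\zeta$ of rate one. Let $K=K_n$ be its chronological loop erasure. For a function $\kappa$ on vertices with values in $[0,\infty]$, let $G_{n,\kappa}$ be the Green operator with additional killing rate $\kappa$. Define

$$\Theta_n(F,\kappa)=\frac{\det G_{n,\kappa}|_F}{\det G_n|_F},$$

where $|_F$ restricts a kernel to $F\times F$. Let $c(\gamma)$ be the product of the conductances along a path $\gamma$.

**Lemma 8 (Determinant Identities).**

1. *For a simple path $\gamma$ from $a$ to $b$, $\mathbb P(K=\gamma)=p_ap_b\,c(\gamma)\det G_n|_\gamma$. Moreover, $\mathbb E[\exp(-\int_0^\zeta\kappa(X_t)\,dt)\mid K]=\Theta_n(K,\kappa)$.*
2. *$\Theta_n(F,\infty1_{F'})$ is symmetric in $F$ and $F'$. For finite $\kappa$,*
$$\Theta_n(F,\kappa)=\det(I-R^{1/2}H_FR^{1/2}),\qquad R=\sqrt\kappa\,(I+\sqrt\kappa\,G_n\sqrt\kappa)^{-1}\sqrt\kappa.$$
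3. *$\mathbb EH_K(x,y)=\mathbb E_y\,h_K(x)$, where the walk on the right starts at $y$. This number is $\mathbb P(x\sim y)$ for a random equivalence relation on the vertices.*

The next lemma replaces several independent walks by one random set.

**Lemma 9 (One Set for Several Walks).** *For probability densities $\alpha_1,\dots,\alpha_r$, there is a random vertex set $\mathcal A_n$ such that, for every $\kappa$,*

$$\prod_{i=1}^r\langle\alpha_i,G_{n,\kappa}1\rangle\le\mathbb E\,\Theta_n(\mathcal A_n,\kappa).$$

*Equality holds when $\kappa$ takes only the values $0$ and $\infty$.*

### 4.3 No Time Is Lost in the Limit

The trace of $H_K$ is the expected duration of the walk given its loop erasure. Part of this duration could be carried by loops too small to be seen in the limit. The next two statements exclude this when $d\le3$. Put $g(\tau)=\int_\tau^1t^{-d/2}dt$.

**Lemma 10 (Capacity of a Loop Erasure).** *Let $d\le3$. Start the walk from a fixed bounded density and stop it at $t_0+\zeta$, where $t_0\ge0$ is independent of the walk and of $\zeta$. Let $K$ be its loop erasure. There is $c>0$, depending only on $(\mathcal E,\mu)$, such that for $\eta>0$ and $\tau\le1/2$,*

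$$\limsup_n\mathbb P\Big(\operatorname{Cap}\big(K\cap X[0,t_0+\tau]\big)<\frac{c\,\eta^3}{g(\tau)}\Big)\le3\eta+\tau.$$

**Proposition 11 (Convergence in Trace Norm).** *Let $d\le3$ and let $K_n$ be as in Section 4.2. Suppose that $w_{K_n}\to w$ almost surely, along a subsequence and under some coupling. Then $\mathbb EH[w]$ has a continuous kernel equal to one on the diagonal, and $H_{K_n}\to H[w]$ in trace norm, in probability.*

### 4.4 Uniqueness of the Limit

Two subsequential limits come from different graphs, but we can compare them through their common diffusion. Lemma 9 passes to the limit as an inequality. Lemma 8 passes to the limit without loss, by Proposition 11. Together they bound each mixed moment of one limit by the same moment of the other. Exchanging the two limits gives equality.

**Proposition 12 (Uniqueness).** *Let $d\le3$. The triple formed by the endpoints of $K_n$ and by $w_{K_n}$ converges in law. The limit depends only on $(\mathcal E,\mu)$.*

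It remains to recover the set from its obstacle and to let the killing rate tend to zero. For $d\ge4$, a separate argument shows that the path has vanishing capacity, which forces it to become dense.

## Appendix A. Proofs

Constants $c,C$ do not depend on $n$, and $o(1)$ refers to $n\to\infty$.

### A.1 Proof of Proposition 1

Almost surely,

$$\sum_{s=1}^rZ_{i_s}\cdot(m_{j_s}-m_{j_{s+1}})\ne0$$

whenever $r\ge2$, the $i_s$ are distinct, the $j_s$ are distinct, and $j_{r+1}=j_1$. Each $\pi_j$ is then unique. Also, for any offsets, the bipartite graph joining $i$ to $j$ when $Z_i\in V_j$ has no cycle.

Let $k^\star$ minimize $\ell_j$. For $j\ne k^\star$, put $i(j)=\pi_{k^\star}^{-1}(j)$ and give the arc $j\to k$ the weight $|Z_{i(j)}-m_k|^2-|Z_{i(j)}-m_j|^2$. Ndiaye (2025) proves that there is no negative cycle and that $\ell_j-\ell_{k^\star}$ is the distance from $j$ to $k^\star$. The triangle inequality gives $Z_{i(j)}\in V_j$. If $k$ follows $j$ in a shortest-path tree, equality gives $Z_{i(j)}\in V_k$. The bipartite graph thus contains a spanning tree in which every observation has degree two. Having no cycle, it equals this tree.

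Conversely, take arbitrary offsets $\phi$ and a spanning tree with edges $e_i=\{j_i,k_i\}$, such that $Z_i\in V_{j_i}\cap V_{k_i}$ for these offsets. Every assignment $\pi$ that omits $j$ satisfies

$$\sum_iZ_i\cdot m_{\pi(i)}\le\sum_i\Phi(Z_i)+\sum_{k\ne j}\phi_k.$$

Equality holds when each $i$ is sent to the end of $e_i$ farther from $j$. This assignment is therefore $\pi_j$, which proves the claim about paths. It also gives $\ell_j+|m_j|^2=2\phi_j+\text{const}$, so $\phi$ is the true vector of offsets up to a constant.

Normalize $\phi_{n+1}=0$ and fix the labelled tree. Slice the variable $Z_i$ along the hyperplanes $z\cdot(m_{j_i}-m_{k_i})=t_i$. The linear map $\phi\mapsto(t_i)=(\phi_{j_i}-\phi_{k_i})$ has determinant $\pm1$. By the converse just proved, the joint law of offsets and labelled tree is $\prod_ic_{e_i}(\phi)\,d\phi$. Each tree has $n!$ labellings, and the conditional law follows. ∎

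### A.2 Proof of Proposition 3

*Mesh.* Let $z\in V_j\cap\overline D$ and $\rho=|z-x_j|$. Monotonicity gives $(T(y)-m_j)\cdot(y-z)\ge0$ for all $y$. Strong convexity and smoothness of $\Psi$ give $(T^\star(y)-m_j)\cdot(y-z)\le-c\rho^2$ for $y\in D$ within $c'\rho$ of $(z+x_j)/2$. Hence $|T-T^\star|\ge c\rho$ on a set of mass at least $c\rho^d$. The supremum $\delta$ of these distances $\rho$ satisfies $\delta^{d+2}\le C\varepsilon_n$. Neighbouring marked points are within $2\delta$, and $|T-T^\star|\le C\delta$ on $D$.

*Condition (N1).* Let $Q\subset D$ be open and convex. For almost every $x,y\in Q$, the segment $[x,y]$ crosses walls transversally. The numbers $|(m_k-m_j)\cdot(y-x)|$ over these walls sum to $(T(y)-T(x))\cdot(y-x)$. By Cauchy–Schwarz,

$$|u(x)-u(y)|^2\le\operatorname{diam}Q\cdot\operatorname{osc}_QT\sum_{\text{crossed walls}}\frac{(u_j-u_k)^2}{|(m_k-m_j)\cdot(y-x)|}.$$

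For fixed $\xi=y-x$, the points $x$ whose segment crosses a given wall inside $Q$ have volume at most

$$\mathcal H^{d-1}(V_j\cap V_k\cap Q)\,\frac{|(m_k-m_j)\cdot\xi|}{|m_k-m_j|}.$$

Integrate over $\xi\in Q-Q$ and use the bound $|Q-Q|\le C_d|Q|$ for convex sets. This gives

$$\inf_{t\in\mathbb R}\int_Q(u-t)^2d\mu\le C\operatorname{diam}Q\cdot\operatorname{osc}_QT\cdot\mathcal E_{n,Q}(u),\tag{7}$$

where $\mathcal E_{n,Q}$ uses only the parts of the walls in $Q$. Since $T$ is bounded, (N1) follows.

*Condition (N2).* Let $\Lambda_n=\operatorname{div}T$ on $D$. It is surface measure on the walls, weighted by $|m_j-m_k|$. The divergence theorem and the uniform convergence of $T$ give $\Lambda_n\to\Delta\Psi\,dx$ weakly on $\overline D$.

The distributional gradient $\nabla u_n$ is carried by the walls, whose normals are parallel to $m_k-m_j$. For a continuous vector field $\xi$, Cauchy–Schwarz gives

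$$\Big(\int f|\xi|\,d|\nabla u_n|\Big)^2\le\mathcal E_n(u_n)\int f|\xi|^2d\Lambda_n.$$

If $u_n\to u$ with bounded energy, the measures $\nabla u_n$ are therefore bounded, and every weak limit on $\overline D$ has an $L^2$ density. That density is $\nabla u$.

Uniformly for $z$ on the wall between $j$ and $k$,

$$\chi(x_k)-\chi(x_j)=\big(A(z)\nabla\chi(z)+o(1)\big)\cdot(m_k-m_j).$$

Hence $\mathcal E_n(\chi_n)\le C\Lambda_n(D)$ and $\mathcal E_n(u_n,\chi_n)=\int fA\nabla\chi\cdot d\nabla u_n+o(1)$. This proves (N2).

*Condition (N3).* Let $d\le3$. Let $J$ embed the functions on vertices, with the form $\mathcal E_n^1$, into $L^2(\mu)$. Then $G_n=JJ^*$. Write $\|\cdot\|_{S_4}$ for the Schatten norm of order four, and put $r=2^{-l}$.

The operator $(E_{l+1}-E_l)J$ factors through the contraction $u\mapsto(u|_Q)_Q$ into the direct sum of the local energy spaces, where $Q$ ranges over the dyadic cubes intersected with $D$. The second factor is block diagonal, with blocks of rank at most $2^d$. By (7),

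$$\|(E_{l+1}-E_l)J\|_{S_4}^4\le Cr^2\sum_Q(\operatorname{osc}_QT)^2.$$

Suppose that the tripled cube $3Q$ lies in $D$. The gradient of a convex function is bounded on $Q$ by a constant times its mean absolute value on $3Q$ (Evans and Gariepy, 1992, §6.3, with Poincaré's inequality). Subtracting a linear function from $\Phi$ gives

$$(\operatorname{osc}_QT)^2\le Cr^2+Cr^{-d}\int_{3Q}|T-T^\star|^2d\mu.$$

There are at most $Cr^{1-d}$ other cubes, and $\operatorname{osc}_QT\le C(r+\delta)$ on each. Therefore

$$\|(E_{l+1}-E_l)J\|_{S_4}^4\le C\big(r+\varepsilon_n/r+\delta^2\big).$$

Choose $L$ with $2^{-L}\asymp n^{-\theta''}$, where $1/2<\theta''<\theta'$. Since $J$ has rank $n+1$, (N1) gives

$$\|(I-E_L)J\|^4_{S_4}\le C(n+1)4^{-L}\to0.$$

There are $O(\log n)$ levels below $L$, and both $2^L\varepsilon_n$ and $\delta$ are polynomially small. Summing over levels gives $\|(I-E_l)J\|_{S_4}\le C2^{-l/4}+o(1)$. By Hölder's inequality, the same bound holds for $\|G_n-E_lG_nE_l\|_{HS}$. Lemma 6 uses only (N1) and (N2), and its norm convergence now gives (N3).

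*Random offsets.* The permutation (1) also minimizes the total cost for

$$\Psi(z)-\Psi(x_j)-m_j\cdot(z-x_j)\asymp|T^\star(z)-m_j|^2.$$

Let $\mu_{n+1}$ be the empirical law of the augmented sample. By exchangeability,

$$\mathbb E\varepsilon_n\le C\,\mathbb EW_2^2(T^\star_\sharp\mu_{n+1},\nu_{n+1})\le C\,\mathbb EW_2^2(\mu_{n+1},\mu)+CW_2^2(\nu_{n+1},\nu).$$

For a density bounded above and below on a bounded Lipschitz domain, the first term is at most $n^{-2/d+o(1)}$ (García Trillos and Slepčev, 2015). ∎

### A.3 Proof of Lemma 6

Let $g_n\to g$ weakly. By (N1), the sequence $G_ng_n$ is precompact. By (N2), its only limit is $Gg$. Since $G$ is compact, $G_n\to G$ in norm. Functional calculus gives $P^n_t\to P_t$ in norm. Condition (N1) bounds the $k$th eigenvalue of $\mathcal E_n$ below by $ck^{1/d}$. The traces of $P_t^n$ are thus bounded, and the convergence holds in Hilbert–Schmidt norm.

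Finite-dimensional distributions therefore converge. It suffices to prove tightness for the stationary walk. Expanding the square gives

$$\mathcal E_n^1(\chi_n-G_ng)\to\mathcal E^1(\chi-Gg),\qquad\chi\in C^1(\overline D).\tag{8}$$

A suitable bounded $g$ makes this limit arbitrarily small. By (6),

$$\mathbb P\Big(\sup_{s\le t}|u(X_s)|>\lambda\Big)\le e^t\,\mathcal E_n^1(u)/\lambda^2.$$

So $\chi(X)$ is uniformly close in mean to $(G_ng)(X)$, whose drift is bounded by $2\|g\|_\infty$. This is the tightness criterion of Ethier and Kurtz (1986, Theorems 3.9.1 and 3.9.4). The limit has continuous paths, so the convergence is locally uniform. ∎

### A.4 Proof of Lemma 7

For $w\in\mathcal W$ and bounded $g$, we look for $u\in H^1$ with $|u|\le\|g\|_\infty w$ and

$$\int\big[u\chi+\nabla\chi\cdot A(w\nabla u-u\nabla w)\big]d\mu=\int gw\chi\,d\mu\qquad(\chi\in C^1(\overline D)).\tag{9}$$

*Uniqueness.* The equation extends to $\chi\in H^1$. Let $u$ be the difference of two solutions, and take $\chi=u/(w+\epsilon)$. With $\xi=w\nabla u-u\nabla w$, we have $\nabla\chi=(\xi+\epsilon\nabla u)/(w+\epsilon)^2$. Completing the square gives

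$$\int\frac{u^2}{w+\epsilon}\,d\mu\le\frac14\int\frac{\epsilon^2}{(w+\epsilon)^2}\,\nabla u\cdot A\nabla u\,d\mu.$$

The right side tends to zero with $\epsilon$, because $\nabla u=0$ almost everywhere on $\{w=0\}$. Thus $u=0$.

*Existence, continuity, and items 2 and 3.* Let $w=G_\kappa1$ and $u=G_\kappa g$. Test their equations with $u\chi$ and $w\chi$, respectively, and subtract. This gives (9).

For general $w\in\mathcal W$, write $P_t(1-w)=Ge_t$. The function $e_t$ is bounded and nonnegative, with integral at most one. Therefore

$$\epsilon+(1-\epsilon)P_tw=G_\kappa1,\qquad\kappa=\frac{(1-\epsilon)e_t}{\epsilon+(1-\epsilon)P_tw},\qquad\int\kappa\,d\mu\le\frac1\epsilon.$$

Letting $t\to0$ gives the approximation in item 3. Letting $\epsilon\to0$ shows that the functions $G_\kappa1$ are dense in $\mathcal W$.

Equation (9) is preserved under $L^2$ limits with bounded energy, and $\mathcal E^1(G_\kappa g)\le\|g\|^2$. With uniqueness, this gives a solution $G[w]g$ that is continuous in $w$, and $0\preceq G[w]\preceq G$.

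If $w=G_\kappa1$, then $w^\epsilon$ corresponds to the killing rate $(1-\epsilon)\kappa w/w^\epsilon\le\kappa$. Hence $G[w^\epsilon]\succeq G[w]$, and this extends to $\mathcal W$ by continuity.

*Item 1.* On an edge, write $\bar v$ for the average and $dv$ for the increment. Put $\mathcal B_n(v;u,\chi)=\sum c\,\bar v\,du\,d\chi$. Then

$$2\mathcal B_n(v;u,\chi)=\mathcal E_n(vu,\chi)+\mathcal E_n(v\chi,u)-\mathcal E_n(v,u\chi).$$

We claim that, for uniformly bounded sequences $v_n\to v$ and $u_n\to u$ of bounded energy,

$$\mathcal B_n(v_n;u_n,\chi_n)\to\int v\,\nabla u\cdot A\nabla\chi\,d\mu.\tag{10}$$

If one of the two sequences consists of samples of a $C^1$ function, this follows from the identity and (N2). In general, for $\psi\in C^1(\overline D)$,

$$|\mathcal B_n(v_n-\psi_n;u_n,\chi_n)|^2\le\mathcal E_n(u_n)\,\mathcal B_n\big((v_n-\psi_n)^2;\chi_n,\chi_n\big).$$

By the special case, the right side has upper limit at most $C\|v-\psi\|^2$. This proves (10).

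Now take $w_n=w_{F_n}$ and $u_n=G_{F_n}g$. Both vanish on $F_n$, so we may test their equations with $u_n\chi_n$ and $w_n\chi_n$. Subtracting gives

$$\langle u_n,\chi_n\rangle+\mathcal B_n(w_n;u_n,\chi_n)-\mathcal B_n(u_n;w_n,\chi_n)=\langle g,w_n\chi_n\rangle.$$

Every subsequential limit of $u_n$ thus solves (9). Finally, $\mathcal E_n^1(h_{F_n},\chi_n)\ge0$ for $\chi\ge0$, so $w\in\mathcal W$. ∎

### A.5 Proofs of Lemmas 8 and 9

Let $\mathsf L$ be the Laplacian matrix of the conductances, and $\mathsf P=\operatorname{diag}(p)$. The kernel of $G_{n,\kappa}$ is the inverse of $\mathsf M_\kappa=\mathsf L+\mathsf P(1+\kappa)$. Vertices with $\kappa=\infty$ are deleted, and the kernel is zero there.

*Lemma 8.* A walk with loop erasure $\gamma=(v_0,\dots,v_r)$ consists of the steps of $\gamma$ and, at each $v_i$, a loop avoiding $v_0,\dots,v_{i-1}$. The total weights of these loops are the successive Schur pivots of $G_{n,\kappa}|_\gamma$. This gives item 1.

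For disjoint $F$ and $F'$, Schur's formula gives

$$\Theta_n(F,\infty1_{F'})=\frac{\det G_n|_{F\cup F'}}{\det G_n|_F\,\det G_n|_{F'}}.$$

If the sets meet, the left side vanishes. For finite $\kappa$, Jacobi's formula for complementary minors gives $\Theta_n(F,\kappa)=\det(I+\kappa G_F)/\det(I+\kappa G_n)$. Since $I+\kappa G_F=(I+\kappa G_n)(I-RH_F)$, item 2 follows.

Put $N(\gamma)=c(\gamma)\det G_n|_\gamma$. Fomin's (2001) identity for two paths reads

$$\sum_{\gamma:a\to b}N(\gamma)G_\gamma(x,y)-\sum_{\gamma:a\to y}N(\gamma)G_\gamma(x,b)=G_n(a,b)G_n(x,y)-G_n(a,y)G_n(x,b).$$

Equivalently,

$$\sum_{\gamma:a\to b}N(\gamma)H_\gamma(x,y)=\sum_{\gamma:a\to y}N(\gamma)H_\gamma(x,b).$$

Sum against $p_ap_b$ and reverse the paths on the right. This gives $\mathbb EH_K(x,y)=\mathbb E_yh_K(x)$.

Join each vertex $j$ to an additional vertex by the conductance $p_j$. By Wilson's algorithm (Lyons and Peres, 2016, Chapter 4), $\mathbb E_yh_K(x)$ is the probability that the spanning-tree path from $x$ to $y$ avoids the additional vertex. This defines the equivalence relation. ∎

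*Lemma 9.* Let $G^U$ be the inverse of $\mathsf M_\kappa|_U$. We show by induction on $|U|$ that every product of entries of $G^U$ is at most

$$\sum_{S\subset U}\omega(S)\det G^U|_S,$$

with weights $\omega\ge0$ that do not depend on $\kappa$, and with equality for $\{0,\infty\}$-valued $\kappa$. The empty product corresponds to $S=\emptyset$.

Let $v$ be an index of the first factor. Put $U'=U\setminus\{v\}$ and $t=G^U(v,v)$. Then

$$G^U(x,y)=G^{U'}(x,y)+t\,\beta(x)\beta(y),$$

where $\beta(v)=1$ and $\beta(x)=\sum_zG^{U'}(x,z)c_{zv}$ for $x\ne v$. The product is therefore a polynomial in $t$ and the entries of $G^{U'}$. It has nonnegative coefficients and is divisible by $t$.

Put $\rho=\sum_{z,z'}c_{vz}G^{U'}(z,z')c_{z'v}$. We have

$$t\le\hat t:=\frac1{\mathsf M_0(v,v)-\rho}=\sum_{k\ge0}\mathsf M_0(v,v)^{-k-1}\rho^k.$$

Replace each power $t^j$ by $t\,\hat t^{\,j-1}$. This can only increase the product. It changes nothing if $\kappa(v)=0$, since then $t=\hat t$, or if $\kappa(v)=\infty$, since then $t=0$. We obtain $t$ times a nonnegative series of products of entries of $G^{U'}$. Apply the induction hypothesis and the identity $t\det G^{U'}|_S=\det G^U|_{S\cup\{v\}}$.

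The product in the lemma is a nonnegative combination of such products. Give $S$ the probability $\omega(S)\det G_n|_S$. Taking $\kappa=0$ shows that these numbers sum to one. ∎

### A.6 Proof of Lemma 10

Put $F=K\cap X[0,t_0+\tau]$. Condition on $t_0$ and fix $t\in[t_0,t_0+\tau]$. Condition also on $X[0,t]$ and on the walk being alive at time $t$. Let $L$ be its current loop erasure.

Let $I$ be the least index of a vertex of $L$ visited by the remaining walk. The segment $L[0,I]$ is never erased, so it lies in $F$. An independent copy of the remaining walk, with corresponding index $I'$, hits this segment exactly when $I'\le I$. Thus $h_F(X_t)$ is at least the distribution function of $I$ evaluated at $I$. Consequently, $h_F(X_t)\le\eta$ has conditional probability at most $\eta$.

Let $o$ be the occupation density of the unstopped walk on $[t_0,t_0+\tau]$. By Markov's inequality, with probability at least $1-2\eta-\tau$,

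$$(\eta\tau/2)^2\le\langle o,h_F\rangle^2\le\langle o,G_no\rangle\operatorname{Cap}F.\tag{11}$$

The Markov property gives

$$\mathbb E\langle o,G_no\rangle\le2\int_0^\tau\mathbb E\,b_n(X_{t_0+t})\,dt,\qquad b_n(y)=\int_0^\tau\!\!\int q^n_s(y,z)G_n(y,z)\,\mu(dz)\,ds.$$

The operator $\int_0^\tau P^n_s\,ds$ is $G_n$ times a fixed continuous function of $G_n$. By (N3), it converges in Hilbert–Schmidt norm. Hence $b_n$ converges in $L^1(\mu)$ to

$$\int_0^\tau\!\!\int_0^\infty e^{-u}q_{s+u}(y,y)\,du\,ds\le C\tau g(\tau),$$

where we used (5) and $d\le3$. The density of $X_{t_0+t}$ is bounded by the supremum of the initial density. So $\limsup_n\mathbb E\langle o,G_no\rangle\le C\tau^2g(\tau)$. Markov's inequality and (11) finish the proof. ∎

### A.7 Proof of Proposition 11

Fix $x\in\overline D$ and a small $\eta>0$. We first find a neighbourhood $U$ of $x$ such that, for all bounded densities $\alpha,\alpha'$ supported in $U$,

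$$\limsup_n\mathbb E_\alpha\langle\alpha',w_K\rangle\le C\eta.\tag{12}$$

The subscript is the initial density of the walk. Write $\rho_t=q_t(x,\cdot)$.

*One scale.* Choose $R$ so that $B$, started within $\sqrt\tau$ of $x$, leaves the ball $O_\tau$ of center $x$ and radius $R\sqrt\tau$ before time $\tau$ with probability at most $\eta$. This choice does not depend on $\tau$.

For any vertex sets $F_n\subset O_\tau$, we claim that

$$\langle\rho_\tau,h_{F_n}\rangle\ge c_R\,g(\tau)\operatorname{Cap}F_n-o(1).\tag{13}$$

Indeed, $\mathcal E_n^1(h_{F_n},\cdot)$ is integration against a nonnegative measure on $F_n$ of mass $\operatorname{Cap}F_n$. Pass to subsequential limits $h$ and $e$ of the functions and the measures. By (N2) and approximation, $\mathcal E^1(h,\chi)=\int\chi\,de$ for $\chi\in H^1\cap C(\overline D)$. Take $\chi=G\rho_\tau$, which is at least $c_Rg(\tau)$ on $\overline{O_\tau}\cap\overline D$ by (5). This proves (13).

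Call $\tau$ *good* if $\langle\rho_\tau,h_{K\cap O_\tau}\rangle\ge c_\eta$. By Lemmas 6 and 10 and by (13), we can choose $c_\eta\in(0,1)$ so that $\tau$ is good with probability at least $1-5\eta-o(1)$, whenever $\tau\le\eta$ and $U$ lies within $\sqrt\tau$ of $x$.

*Two scales.* Fix $t>0$. For all sufficiently small $\tau$, and with $F=K\cap O_\tau$, we claim that

$$\langle\rho_\tau,w_K\rangle\le\big(1-\langle\rho_\tau,h_F\rangle\big)\langle\rho_t,w_K\rangle+2t+o(1),\tag{14}$$

uniformly in the set $K$. Let $Y$ be a walk started from $\rho_\tau$. For $s>0$, the left side is at most

$$s+t+\mathbb E\big[w_K(Y_{s+t});\,Y[0,s]\cap F=\emptyset\big].$$

Given $Y[0,s]$, the mean of $w_K(Y_{s+t})$ is at most $\langle\rho_t,w_K\rangle+\|q^n_t(Y_s,\cdot)-\rho_t\|_{L^1}$. By Lemma 6 and continuity of $q_t$, the limiting expectation of the last term is small when $s$ and $\tau$ are small. Fix such an $s$. Next,

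$$\mathbb P(Y[0,s]\cap F\ne\emptyset)\ge\langle\rho_\tau,h_F\rangle-\mathbb Eh_F(Y_s)\ge\langle\rho_\tau,h_F\rangle-\|\rho_{\tau+s}\|_\infty\operatorname{Cap}F-o(1).$$

Points have zero $H^1$ capacity. By (6) and (N2), $\limsup_n\operatorname{Cap}F$ tends to zero with $\tau$. This proves (14).

*Many scales.* Choose $N$ with $(1-c_\eta)^{N/2}\le\eta$. Starting from $\tau_0=\eta$, choose $\tau_{i+1}\le\tau_i/2$ so that (14) holds with $(t,\tau)=(\tau_i,\tau_{i+1})$. Take $U$ within $\sqrt{\tau_N}$ of $x$, and so small that $\|P_{\tau_N}\alpha'-\rho_{\tau_N}\|_{L^1}\le\eta$. Then

$$\langle\alpha',w_K\rangle\le\langle\rho_{\tau_N},w_K\rangle+2\eta+o(1).$$

With probability at least $1-10\eta-o(1)$, at least half of $\tau_1,\dots,\tau_N$ are good. Iterating (14) proves (12).

*The limiting kernel.* By Lemma 7, $\mathbb EH_{K_n}$ converges weakly to $\bar H=\mathbb EH[w]$. By Lemma 8, the kernel $1-\bar H$ is nonnegative, symmetric and satisfies the triangle inequality almost everywhere. By (12) and compactness of $\overline D$, its essential supremum over $|x-y|\le r$ tends to zero with $r$. The local averages of $\bar H$ are therefore uniformly Cauchy. Their limit is a continuous version with $\bar H(x,x)=1$. Mercer's theorem and Lemma 8 give

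$$\mathbb E\operatorname{tr}H[w]=1=\mathbb E\operatorname{tr}H_{K_n}.$$

We conclude with the following principle.

**(S)** If random positive operators $S_n$ converge weakly to $S$ almost surely, and $\mathbb E\operatorname{tr}S_n\to\mathbb E\operatorname{tr}S<\infty$, then $S_n\to S$ in trace norm, in probability.

Indeed, the lemmas of Fatou and Scheffé give $\operatorname{tr}S_n\to\operatorname{tr}S$ in $L^1$. For positive operators, weak convergence together with convergence of traces implies trace-norm convergence (Simon, 2005, Chapter 2). ∎

### A.8 Proof of Proposition 12

For $0\preceq S\preceq I$, let $\operatorname{Det}S$ be the infimum of $\det(I-S')$ over the finite-dimensional compressions $S'$ of $S$. It equals $\det(I-S)$ if $S$ is of trace class, and zero otherwise. It is nonincreasing, weakly upper semicontinuous, and continuous in trace norm. It takes the same value at $MM^*$ and $M^*M$.

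Write $H[w]=G^{1/2}\Pi[w]G^{1/2}$ with $0\preceq\Pi[w]\preceq I$. The map $\Pi$ is weakly continuous. The Borel function

$$\Theta(w,v)=\operatorname{Det}\big(\Pi[w]^{1/2}\Pi[v]\Pi[w]^{1/2}\big)$$

is symmetric, and upper semicontinuous in each argument.

For bounded $\kappa\ge0$, put $R_\kappa=\sqrt\kappa(I+\sqrt\kappa G\sqrt\kappa)^{-1}\sqrt\kappa\preceq\kappa$. Then $G-G_\kappa=GR_\kappa G$, so

$$\Theta(w,G_\kappa1)=\operatorname{Det}\big(R_\kappa^{1/2}H[w]R_\kappa^{1/2}\big).\tag{15}$$

The operators $R$ of Lemma 8, formed from the cell averages of $\kappa$, converge strongly to $R_\kappa$.

The triples in the proposition are tight. Let $(a,b,w)$ and $(a',b',w')$ be subsequential limits, possibly from different approximating sequences. Fix continuous functions $\alpha,\beta\ge0$ and bounded densities $\alpha_1,\dots,\alpha_r$. Put $M(\omega)=\prod_i\langle\alpha_i,\omega\rangle$.

Construct $\mathcal A_n$ on the first sequence, independently of $K_n$. Pass to a further subsequence along which $w_{\mathcal A_n}\to v$ in law. The equality case of Lemma 9 and the symmetry in Lemma 8 give

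$$\mathbb E\big[\alpha(X_0)\beta(X_\zeta)M(w_{K_n})\big]=\mathbb E\langle\alpha_n,G_{\mathcal A_n}\beta_n\rangle,$$

where $\alpha_n,\beta_n$ are the samples of $\alpha,\beta$ at the marked points. By Lemma 7,

$$\mathbb E\big[\alpha(a)\beta(b)M(w)\big]=\mathbb E\langle\alpha,G[v]\beta\rangle.\tag{16}$$

We now prove that, for every $\omega\in\mathcal W$,

$$M(\omega)\le\mathbb E\,\Theta(v,\omega),\tag{17}$$

$$\mathbb E\big[\alpha(a')\beta(b')\Theta(w',\omega)\big]\le\langle\alpha,G[\omega]\beta\rangle.\tag{18}$$

*Proof of (17).* For $\omega=G_\kappa1$, pass to the limit in Lemma 9, using Lemma 8, (15) and upper semicontinuity. These functions are dense in $\mathcal W$. A second use of upper semicontinuity gives (17).

*Proof of (18).* For $\omega=G_\kappa1$, equality follows from Lemma 8, Proposition 11 and (15). For general $\omega$, fix $\epsilon$ and use Lemma 7 to choose $\omega_j=G_{\kappa_j}1\to\omega^\epsilon$ with $\int\kappa_j\,d\mu\le1/\epsilon$.

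By Proposition 11 and Mercer's theorem, $\mathbb EH[w']=\sum_k\psi_k\otimes\psi_k$, where $\sum_k\psi_k^2$ converges uniformly to one. Since $\psi_k\otimes\psi_k\preceq G$, we can write $\psi_k=G^{1/2}\xi_k$. Then $\mathbb E\Pi[w']=\sum_k\xi_k\otimes\xi_k$, and

$$\mathbb E\operatorname{tr}\big(\Pi[w']^{1/2}\Pi[\omega_j]\Pi[w']^{1/2}\big)=\sum_k\langle\xi_k,\Pi[\omega_j]\xi_k\rangle.$$

Each term converges as $j\to\infty$. The tails are uniformly small, because

$$\sum_{k>N}\langle\xi_k,\Pi[\omega_j]\xi_k\rangle=\sum_{k>N}\langle\psi_k,R_{\kappa_j}\psi_k\rangle\le\frac1\epsilon\Big\|\sum_{k>N}\psi_k^2\Big\|_\infty.$$

By (S), $\Theta(w',\omega_j)\to\Theta(w',\omega^\epsilon)$ in probability. So (18) holds with equality at $\omega^\epsilon$. Lemma 7 gives $\Pi[\omega^\epsilon]\preceq\Pi[\omega]$, hence $\Theta(w',\omega)\le\Theta(w',\omega^\epsilon)$. Letting $\epsilon\to0$ proves (18).

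*Comparison.* Take $v$ independent of $(a',b',w')$. By (17), (18) and (16), in this order,

$$\begin{aligned}\mathbb E\big[\alpha(a')\beta(b')M(w')\big]&\le\mathbb E\big[\alpha(a')\beta(b')\Theta(v,w')\big]\\&\le\mathbb E\langle\alpha,G[v]\beta\rangle=\mathbb E\big[\alpha(a)\beta(b)M(w)\big].\end{aligned}$$

Exchanging the two sequences gives equality. By the Stone–Weierstrass theorem, these moments determine a law on $\overline D\times\overline D\times\mathcal W$. ∎

### A.9 Proof of Theorem 5 for $d=2,3$

*Step 1: the obstacle determines the set.* Pass to a subsequence and a coupling under which $(K_n,w_{K_n})\to(K^\ast,w)$ almost surely. Define

$$\mathcal C_n(u)=\min\{\mathcal E_n^1(u'):u'=u\text{ on }K_n\},\qquad\mathcal C(u)=\langle G^{-1/2}u,\Pi[w]G^{-1/2}u\rangle.$$

Their square roots are seminorms dominated by the energy norms. Also,

$$\mathcal C_n(G_ng)=\langle g,H_{K_n}g\rangle\to\mathcal C(Gg).$$

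By (8), $\mathcal C_n(\chi_n)\to\mathcal C(\chi)$ for every $\chi\in C^1(\overline D)$.

For each open ball $O$ with rational center and radius, fix a smooth $\chi_O$ that equals one on $2O$ and is supported in $3O$. If $K^\ast$ misses $\overline{3O}$, then $\mathcal C(\chi_O)=0$. We claim that almost surely

$$\mathcal C(\chi_O)=0\quad\Longrightarrow\quad K^\ast\cap O=\emptyset.\tag{19}$$

Put $F=K_n\cap2O$. On the event $\mathcal C(\chi_O)=0$, we have $\operatorname{Cap}F\to0$. The kernel of $H_F$ is nonnegative with integral $\operatorname{Cap}F$, so $H_F\to0$ weakly. Since $0\preceq H_F\preceq H_{K_n}$, Proposition 11 gives $\operatorname{tr}H_F\to0$ in probability on this event.

Let $t_F$ be the total duration of the loops attached to vertices of $F$, holding times included. Given $K_n$, consider a vertex $v$ with set of predecessors $S$. Its loop has mean duration

$$\frac{\int G_S(v,x)^2\mu(dx)}{G_S(v,v)}=\operatorname{tr}\big(G_S-G_{S\cup\{v\}}\big).$$

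This trace is the weight of the closed walks that visit $v$ and avoid $S$. It can only increase if $S$ is replaced by $S\cap F$. Telescoping gives $\mathbb E[t_F\mid K_n]\le\operatorname{tr}H_F$.

If $K_n$ meets $O$, then either $t_F=\zeta$, or the walk travels the radius of $O$, up to $o(1)$, within time $t_F$. By Lemma 6,

$$\lim_{\epsilon\to0}\limsup_n\mathbb P(K_n\cap O\ne\emptyset,\ t_F\le\epsilon)=0.$$

On the other hand, $\mathbb P(\operatorname{tr}H_F\le\epsilon^2,\ t_F>\epsilon)\le\epsilon$. These two bounds prove (19).

Thus $K^\ast$ is the complement of the union of the balls with $\mathcal C(\chi_O)=0$. This is a fixed measurable function of $w$. By Proposition 12, $K_n$ and its endpoints converge jointly, to a law that depends only on $(\mathcal E,\mu)$.

Freeze the walk at the root of each erased loop for the duration of that loop. This parametrizes $K_n$, and increases the modulus of continuity by at most $o(1)$. The limit is therefore the trace of a continuous curve between the endpoints, contained in the trace of $B$. Points have zero capacity, so it avoids any given point almost surely.

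*Step 2: removing the killing.* Let $\mathbb Q^n_s$ be the law of the loop erasure when the lifetime has rate $s\in(0,1]$. Step 1, applied to $\mathcal E/s$, shows that $\mathbb Q_s^n$ converges.

Let $\mathbb Q^n_0$ be the law of $\Gamma_n$, and let $\Xi$ be the total weight of the spanning trees. Denote the eigenvalues of $\mathcal E_n$ by $0=\lambda_0<\lambda_1\le\cdots$, and those with a Dirichlet condition on $\gamma$ by $\lambda_0^\gamma\le\lambda_1^\gamma\le\cdots$. The matrix-tree theorem and Lemma 8 give

$$\mathbb Q_0^n(\gamma)=p_ap_b\,c(\gamma)\frac{\det\mathsf L|_{\gamma^c}}{\Xi},\qquad\mathbb Q_s^n(\gamma)=p_ap_b\,c(\gamma)\frac{\det(\mathsf L+s\mathsf P)|_{\gamma^c}}{\Xi\prod_{k\ge1}(1+s/\lambda_k)}.$$

By interlacing, $\lambda_k^\gamma\ge\lambda_k$. Hence $\mathbb Q_s^n(\gamma)\le(1+s/\lambda_0^\gamma)\,\mathbb Q_0^n(\gamma)$, with $\lambda_0^\gamma=\infty$ if $\gamma$ contains every vertex. It follows that

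$$\|\mathbb Q_s^n-\mathbb Q_0^n\|_{TV}\le\int\frac s{s+\lambda_0^\gamma}\,d\mathbb Q_s^n(\gamma).\tag{20}$$

If $u$ vanishes on $\gamma$ and has mean $\bar u$, then (6) and (N1) give

$$\bar u^2\operatorname{Cap}\gamma\le\mathcal E_n^1(\bar u-u)\le C\mathcal E_n(u).$$

Since $\operatorname{Cap}\gamma\le1$, another use of (N1) gives $\lambda_0^\gamma\ge c\operatorname{Cap}\gamma$.

An exponential time of rate $s$ has the law of $t_0+\zeta$, where $t_0$ is independent of $\zeta$, equals zero with probability $s$, and is otherwise exponential of rate $s$. Lemma 10 therefore applies uniformly in $s$. For every $\eta>0$, the upper limit in $n$ of (20) is at most $\eta+C_\eta s$.

Consequently, $\mathbb Q_0^n$ converges weakly. Its limit is the total variation limit, as $s\to0$, of the laws obtained in Step 1. It inherits their almost sure properties and depends only on $(\mathcal E,\mu)$. ∎

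### A.10 Proof of Theorem 5 for $d\ge4$

By the exit estimate after (5), the trace $B[0,t]$ is covered by a number of balls of radius $\epsilon$ whose expectation is $O(\epsilon^{-2})$. It thus has finite $\mathcal H^2$ measure. Compact sets of finite $\mathcal H^{d-2}$ measure have zero $H^1$ capacity (Evans and Gariepy, 1992, §4.7), so the trace has zero capacity.

By the Markov property at rational times, $B$ has no double points. By Lemma 6, (6) and (N2), $\mathbb E\operatorname{Cap}X[0,t]\to0$. The capacities of single vertices also tend to zero uniformly.

Let $L_0=\Gamma_n$. Start a walk from its endpoint $b$, and let $L_t$ be the loop erasure of $L_0$ followed by $X[0,t]$. Then $L_t$ has the law of $L_0$. To see this, fix $n$. Adding $t$ to an exponential time of rate $s$ changes its law by at most $st$ in total variation, and $\mathbb Q_s^n\to\mathbb Q_0^n$ as $s\to0$ by (20).

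Put $Y=\operatorname{Cap}L_0$. Let $F$ be the shortest initial segment of $L_0$ with capacity at least $Y/2$. By subadditivity, $\operatorname{Cap}F\le Y/2+o(1)$. Given $L_0$, the walk hits $F$ before time $1+\zeta$ with probability at least

$$\langle q_1^n(b,\cdot),h_F\rangle\ge cY-\|q_1^n(b,\cdot)-q_1(b,\cdot)\|_{L^1}.$$

The last term tends to zero in mean. If the walk hits $F$, then $L_{1+\zeta}\subset F\cup X[0,1+\zeta]$. In all cases, $L_{1+\zeta}\subset L_0\cup X[0,1+\zeta]$. Stationarity gives

$$\mathbb EY\le\mathbb EY-c\,\mathbb EY^2+o(1).$$

Hence $Y\to0$ in probability.

Fix $t>1$ and $\epsilon>0$. The probability that $X[1,t]$ meets $L_0$ is at most $e^t\,\mathbb E\langle q_1^n(b,\cdot),h_{L_0}\rangle$, which tends to zero. Since $B$ has no double points, the probability that $X[0,t]$ visits a vertex at two times at least $\epsilon$ apart also tends to zero.

Outside these two events, every time in $[1,t]$ belongs to a loop of duration at most $\epsilon$ rooted at a vertex of $L_t$. Letting $\epsilon\to0$, we find that $X[1,t]$ lies within $o(1)$ of $L_t$, in probability. As $t\to\infty$, the diffusion becomes dense in $\overline D$. Since $L_t$ has the law of $\Gamma_n$, we conclude that $\Gamma_n\to\overline D$ in probability. ∎

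### A.11 Proof of Theorem 2

Condition on the offsets. The labels $k(Z)$ and $k(Z')$ are independent with law $p$, and independent of the tree. By Proposition 1, $\mathcal S_n$ lies within Hausdorff distance $\delta$ of a path with the law of $\Gamma_n$.

By Proposition 3 and Markov's inequality, there are sets of offsets, of probability tending to one, such that every sequence chosen from them approximates $(\mathcal E,\mu)$. Theorem 5 gives the same limit for all these sequences. The convergence is therefore uniform over the sets, which proves the convergence in law and items 1 and 2.

For item 3, divide the cube into $L^d$ equal subcubes. These are the cells obtained by taking their centers as reference points, with $\phi_j=|m_j|^2/2$. All conductances are equal and $\varepsilon_n=O(n^{-2/d})$. Proposition 3 and Theorem 5 apply to this sequence as well, with the same $(\mathcal E,\mu)$. ∎

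### A.12 Proof of Proposition 4

Translations and positive dilations of the scores do not change (1). For the converse, take smooth functions $\alpha,\psi,\chi$ on the reference space. With $r_i=m_{\sigma_Z(i)}$ and $r_i'=m_{\sigma_{Z'}(i)}$, consider the rank statistic

$$S=\alpha(m_{k(Z)})\sum_{i\le n}\frac{\psi(r_i)+\psi(r_i')}2\big(\chi(r_i')-\chi(r_i)\big).$$

Kirchhoff's theorem states that the mean oriented path in the weighted uniform spanning tree is the unit current flow (Lyons and Peres, 2016, Chapter 4). By Proposition 1,

$$\mathbb E[S\mid\phi]=\mathcal B_n(\psi_n;u_n,\chi_n).$$

Here the test functions are sampled at the $m_j$, and $u_n$ is the mean-zero solution of $\mathcal E_n(u_n,\cdot)=\langle\alpha_n-\int\alpha_n\,d\mu,\cdot\rangle$.

This conditional mean is bounded, since (7) and $\Lambda_n(D)\le C$ hold for all offsets. Along approximating sequences, $u_n$ converges to the corresponding Neumann solution $u_\alpha$. The special case of (10) with smooth weight does not require $u_n$ to be bounded. Changing variables by $T^\star$, we get

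$$\mathbb ES\to\int\psi\,\nabla\chi\cdot\hat A\nabla u_\alpha\,d\nu,\qquad\hat A=\nabla^2\Psi\circ(T^\star)^{-1}.$$

The integral is over the interior of the support of $\nu$, a connected open set that is the same for both laws. Use primes for the objects built from $\tilde\mu$. Equality of the laws of the ranks gives $\hat A\nabla u_\alpha=\hat A'\nabla u'_\alpha$ for every $\alpha$.

The functions $u_\alpha$ are dense in $H^1$ modulo constants. So the continuous matrix field $N=(\hat A')^{-1}\hat A$ sends every gradient to a curl-free field.

Take orthogonal unit vectors $\xi,\xi'$ and a smooth compactly supported $\chi$. Put $v=\epsilon\chi\sin(\xi\cdot y/\epsilon)$. The field $(\partial_\xi v)\xi'-(\partial_{\xi'}v)\xi$ is orthogonal to every curl-free field, and hence to $N\nabla v$. Letting $\epsilon\to0$ gives

$$\int\chi^2\,\xi'\cdot N\xi\,dy=0.$$

Thus $N=\lambda(y)I$. Applying $N$ to gradients of linear functions shows that $\lambda$ is constant, because $d\ge2$. It is positive because $\hat A$ and $\hat A'$ are positive definite.

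The Jacobians of the two inverse transport maps are $\hat A^{-1}$ and $(\hat A')^{-1}=\lambda\hat A^{-1}$. These maps therefore differ by a positive dilation and a translation, and so do $\mu$ and $\tilde\mu$. ∎
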